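# Global Convergence of Low-Rank Neural Networks at Constant Learning Rates for Every Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep low-rank random-feature network is a composition of kernel layers, and its population risk is nonconvex. The available mean-field guarantee is conditional: if gradient flow converges to a non-degenerate limit, that limit is a global minimizer. We derive both convergence and non-degeneracy from conditions at time zero. For every depth, all bottleneck ranks including one, and every input distribution, the weights converge to a Bayes-optimal network and the excess risk is at most $C/t$. All layers are trained at constant learning rates, without noise or weight decay, and no constant depends on the input distribution. We require a representable target, an initialization whose upper layers form a monotone link, and a smallness condition that can be met by slower upper layers or by a large output layer. In the first case the hidden representation may move arbitrarily far. We also treat initializations with unequal channels and, for leaky ReLU networks, arbitrary square-integrable targets at arbitrary constant learning rates.

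## 1 Introduction

A low-rank random-feature (RF-LR) network alternates wide layers of frozen features with narrow trainable bottlenecks. Theorem 3.1 of [1] states that its mean-field gradient flow ends at a global minimizer, provided that the flow converges and the limit is not dead. Both provisos concern the unknown end of the trajectory. Can they be proved from the initialization?

The obstacle is the absence of a spectral gap. On a finite sample, a positive smallest eigenvalue of the tangent kernel bounds the length of the trajectory, and a short trajectory stays non-degenerate. For a population risk the eigenvalues accumulate at zero, and even a linear model can follow a path of infinite length. A layer with a small constant learning rate therefore has unlimited time to drift.

We show that the drift is finite. The first layer may travel an infinite distance, but the upper layers see its motion only through a Hilbert–Schmidt operator, and such an operator turns this motion into a path of finite length. The estimate uses no information about the spectrum, so it is uniform over input distributions.

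**Contributions.** There are three results.

- We prove convergence of the weights, non-degeneracy for all time, and a distribution-free rate at constant learning rates (Theorem 3.1). Labels may be noisy. The target needs only the regularity that is necessary for a Bayes-optimal network to exist.
- In that theorem the channels of the first bottleneck are equal, as they are under i.i.d. weights and mixers. For smoother targets and regular input distributions, we remove this symmetry (Theorem 4.1).
- For leaky ReLU layers with positive mixers, we remove both representability and the smallness condition (Theorem 4.2).

## 2 Related Work

This section compares the results with earlier guarantees and credits the tools we borrow.

**Mean-field convergence.** The global optimality theorems of Chizat and Bach [2] and Nguyen and Pham [3], and the recent extension in [4], assume that the flow converges. The closest work, [1], adapts [3] to the architecture of [5]. Chizat, Colombo, Colombo and Fernández-Real [6] obtain population rates without this assumption for shallow ReLU networks, with uniform inputs on the sphere and a start near the target. We know of no earlier theorem for deep RF-LR networks that gives convergence of the weights at constant learning rates uniformly over input distributions.

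**Kernel methods and finite samples.** Lazy-training theorems [7] hold on a finite horizon, or for all time under a surjectivity or finite-rank condition on the Jacobian. These conditions fail for a compact Jacobian of infinite rank. The feature-learning guarantees of [8] concern a finite sample and depend on its Gram matrix. The dynamics of wide networks with bottlenecks are derived in [9].

**Monotone links and two timescales.** Our first energy inequality is the standard one for learning through a *fixed* monotone link [10, 11]. Here the link is a deep network that is itself being trained. The two-timescale analyses [12, 13] make the outer function fast, which is the opposite of our regime. Theorem 4.2 uses the balancedness law of [14]. Collapse under i.i.d. initialization is known for dense mean-field networks [3].

**Analytic tools.** Lemma C.1 is a time-dependent form of the quadratic estimates of Kato and McIntosh [15, 16]. Its use to prove strong convergence relies on Orlicz's random-sign argument. The restart scheme in Appendix D follows Moser's idea of beating a loss of regularity with a superlinear iteration [17].

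## 3 A Monotone Start Forces Global Convergence

This section sets up the model and states the main theorem.

### 3.1 Mean-Field Formulation

Fix a depth $L\ge2$ and ranks $r_0=d,\ r_1,\dots,r_{L-1}\ge1,\ r_L=1$. A neuron of layer $\ell$ has a random label $C_\ell$, a frozen mixer and bias $(a_\ell,b_\ell)\in\mathbb R^{r_{\ell-1}}\times\mathbb R$, and a square-integrable trainable weight $w_\ell\in\mathbb R^{r_\ell}$. The network of [1] is

$$h^{(0)}=x,\qquad h^{(\ell)}=\mathbb E_{C_\ell}\big[w_\ell\,\Phi_\ell(h^{(\ell-1)})\big],\qquad \Phi_\ell(h)=\varphi_\ell(\langle a_\ell,h\rangle+b_\ell),\qquad \hat y=h^{(L)}.\tag{1}$$

Let $f^\star$ be the Bayes predictor, and let $\mathcal E(W)=\mathbb E[\mathcal L(Y,\hat y(X))-\mathcal L(Y,f^\star(X))]$ be the excess risk. Training is the $L^2$ gradient flow

$$\dot w_\ell=-\xi_\ell\nabla_{w_\ell}\mathcal E(W),\tag{2}$$

with constants $\xi_1>0$ and $\xi_2,\dots,\xi_L\ge0$. Put $\eta=\max_{\ell\ge2}\xi_\ell/\xi_1$.

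Let $\mathcal H$ be the Hilbert space of functions $x\mapsto\mathbb E[w\,\Phi_1(x)]$ on the input domain $\Omega$, normed by the least $L^2$ norm of $w$. We write $\|\cdot\|$ for this norm and for the $L^2$ norm of weights, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb P_X)$. Split the network as

$$\hat y=G(\theta,f),\qquad f=h^{(1)}\in\mathcal H^{r_1},\qquad \theta=(w_2,\dots,w_L).$$

The *backpropagated factor* is $B(x)=\nabla_hG(\theta,h)|_{h=f(x)}$. The *link* is $g_\theta(v)=G(\theta,\nu v)$ for $v\in\mathbb R$, where $\nu=(1,\dots,1)/\sqrt{r_1}$. We write $g_0$ for the initial link.

The assumptions are stated in Appendix A. Assumptions A.1–A.3 allow ReLU or Fourier features in the first layer, smooth activations above it, and the squared or logistic loss. Assumption A.4 says that $r_1=1$ or that the first bottleneck starts symmetrically, so that $f_0=\nu u_0$. Assumption A.5 says that $g_0'$ has no zero.

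**Theorem 3.1 (Well-posedness and distribution-free global convergence).** *Under Assumptions A.1–A.3, the flow (2) has a unique solution on $[0,\infty)$.*

*Assume also A.4–A.5, and fix $M\ge1$. There are $c,C>0$, depending only on $M$, the frozen features, $\theta_0$ and the loss bounds in A.3, with the following property. Let $\mathbb P_X$ be any distribution on $\Omega$, and let $f^\star\in\mathcal H$ take values in $g_0(\mathbb R)$. Put $q=g_0^{-1}\circ f^\star\in\mathcal H$ and $\delta=\|u_0-q\|$. If $\|q\|,\delta,\eta\le M$ and*

$$\eta\,\delta\le c,\tag{3}$$

*then $W(t)$ converges in $L^2$ to a limit $\bar W$ with $\mathcal E(\bar W)=0$. Moreover,*

$$\mathcal E(W(t))\le\frac{C\delta^2}{\xi_1t},\qquad t\,\mathcal E(W(t))\to0,\qquad \int_0^\infty\|\dot\theta\|\,dt\le C\eta\delta,\qquad \inf_{t,x}|B_t(x)|\ge\frac1C.\tag{4}$$

The distribution $\mathbb P_X$ may be singular, or an empirical measure of any size. The distance $\delta$ can be arbitrarily large when $\eta$ is a small constant. The factor $g_\theta'(u(x))$ in the tangent kernel can then change by order one, so the theorem is not confined to lazy training.

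**Corollary 3.2 (Independent initialization).** *Assume A.1 and use the squared loss. For $\ell\ge2$, let $\varphi_\ell=\tanh$, let $a_\ell$ have i.i.d. Gaussian entries of positive mean, and let $b_\ell$ be bounded, symmetric and independent of $a_\ell$. Let the coordinates of $w_\ell(0)$ be i.i.d. and independent of the frozen features, with means $m_1=0$ and $m_2,\dots,m_L\ne0$. Let $f^\star\in\mathcal H$. At every depth and all ranks, the weights converge to a Bayes-optimal network, with excess risk $o(1/t)$, in each of these cases:*

*(a) $f^\star(\Omega)\subset g_0(\mathbb R)$ and $\eta$ is below a positive threshold;*

*(b) the learning rates are arbitrary constants and $|m_L|$ is above a threshold.*

*Neither threshold depends on $\mathbb P_X$.*

The main hypotheses cannot simply be dropped.

- *Representability.* Every network function lies in $\mathcal H$ (Lemma A.7). A Bayes-optimal limit can therefore exist only if $f^\star$ agrees almost surely with an element of $\mathcal H$.
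- *The link.* Suppose $\varphi_\ell(0)=b_\ell=0$ for $\ell\ge2$, and the weights are centered and independent of the features. Then all hidden states and $B$ vanish, so the flow is stationary with $\hat y=0$, although the weights can be nonzero. Non-degeneracy in [1] must therefore be read as the condition $B\ne0$ that its proof uses.
- *Condition (3).* Take the squared loss, $L=2$, $r_1=1$, $\Phi_2(h)=h$, $w_2(0)=1$, $f_0\equiv1$, $f^\star\equiv-1$, $X\equiv x$ and $\xi_2=\xi_1\|\Phi_1(x)\|^2$. Then $w_2(t)=f_t(x)$ for all $t$, so $\hat y(x)\ge0$ forever.

**Proof idea.** We compare the hidden function with the moving solution $q_\theta=g_\theta^{-1}\circ f^\star$. As long as $\theta$ has moved a short distance, monotonicity makes the squared residual integrable in time. The quadratic remainders in the equations then become integrable forcing terms in a linear system. A spectrum-free estimate for this system bounds the length of $\theta$ by $C\eta\delta$, which closes the argument. Appendix C gives the details.

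## 4 Unequal Channels and Unrepresentable Targets

This section relaxes the hypotheses of Theorem 3.1 in two directions.

For $\chi\in L^1(\mathbb P_X)$, define $\mathcal K\chi\in\mathcal H$ by $\langle\mathcal K\chi,\phi\rangle=\mathbb E[\chi\phi]$. Let $\mathcal R=\mathcal K(L^2(\mathbb P_X))$, with the quotient norm. Assumption A.6 asks that $\mathcal R$ have the same algebra property as $\mathcal H$. It holds for ReLU features on the sphere when the input density is bounded above and below.

**Theorem 4.1 (Convergence without channel symmetry).** *Assume A.1–A.3 and A.6. Let $f^\star\in\mathcal R$, and let $W_0$ satisfy $\|f_0\|_{\mathcal R}\le M$. The flow has finite length and converges to a Bayes-optimal network in each of these cases.*

*(a) $W_0$ satisfies A.4–A.5, $f^\star(\Omega)\subset g_0(\mathbb R)$, $\eta\le c$, and the flow starts at any $W_0'$ with $\|W_0'-W_0\|\le c$ and $\|f_0'\|_{\mathcal R}\le M$. Here $c>0$ may depend on $W_0$, $M$ and the data.*

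*(b) The loss is squared, and the mixers and constant learning rates are arbitrary. At $W_0$ we have $\hat y\equiv0$ and $B(x)\ne0$ for all $x\in\Omega$. The flow starts at $W_0$ with $w_L$ multiplied by a sufficiently large constant.*

For the second direction, let $\sigma_\alpha(v)=\max(v,\alpha v)$ with $0<\alpha<1$, and let $s_\ell$ be the sum of the entries of $a_\ell$. Because of the kink, we must specify what a solution is. A *synchronized solution* is a locally absolutely continuous curve of the form

$$f_t=(u_t,\dots,u_t),\qquad w_{\ell,k}(t)=w_{\ell,k}(0)+\lambda_\ell(t)s_\ell\quad(\ell\ge2),$$

that satisfies the backpropagation equations (2) for almost every $t$. In these equations $\sigma_\alpha'(0)$ is replaced by a value in $[\alpha,1]$ that may depend on $(t,x,\ell)$. Under the hypotheses below, gradient steps with a fixed value of $\sigma_\alpha'(0)$ preserve this form.

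**Theorem 4.2 (All targets and all constant learning rates).** *Use the squared loss with $\mathbb EY^2<\infty$. Let $\Phi_1$ be continuous from a compact $\Omega$ into $L^2$, with $\mathcal H$ dense in $L^2(\mathbb P_X)$. For $\ell\ge2$, let $\varphi_\ell=\sigma_\alpha$ and $b_\ell=0$, and let $a_\ell$ have bounded, positive, i.i.d. entries. Initialize the weights as in Corollary 3.2, with $m_1=0$ and $m_2,\dots,m_L>0$.*

*Put $\gamma=\alpha^{L-1}$, $q=\sigma_\gamma^{-1}\circ f^\star$ and $\Pi_0=\prod_{\ell\ge2}m_\ell\mathbb Es_\ell$. For all constant learning rates, a synchronized solution exists on $[0,\infty)$, and every such solution satisfies*

$$\mathcal E(W(t))\le\inf_{\psi\in\mathcal H}\max\left\{\frac{2\|q-\psi\|_2^2}{\gamma^2},\ \frac{r_1\|\psi\|^2}{2\gamma\xi_1\Pi_0^2\,t}\right\}\longrightarrow0.\tag{5}$$

**Proof idea.** With unequal channels, the linear estimate bounds the length over a time $\tau$ by the initial error times $\sqrt{\log\tau}$. This leaves enough time to reduce the error from $\varepsilon$ to $\varepsilon^{3/2}$ and restart (Appendix D). For leaky ReLU, balancedness keeps the link monotone however far the weights travel (Appendix E).

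## 5 Conclusion

From a monotone start satisfying (3), the convergence and non-degeneracy assumed in [1] follow from the dynamics, with a rate that is uniform over input distributions. The results concern gradient flow with an infinitely wide first layer, and they do not cover every activation, loss or initialization allowed in [1].

Two questions remain open. One is whether Theorem 4.1 holds for every input distribution. The other is whether smooth networks reach the Bayes risk at constant learning rates when the target lies outside $\mathcal H$.

## A Assumptions and the Composition Property

This section lists the assumptions, gives examples, and shows that $\mathcal H$ is stable under smooth maps.

A Hilbert space $\mathcal A$ of functions is a *tame algebra* if it contains the constants, embeds continuously in $C(\Omega)$, and satisfies

$$\|uv\|_{\mathcal A}\le C\big(\|u\|_\infty\|v\|_{\mathcal A}+\|u\|_{\mathcal A}\|v\|_\infty\big).\tag{6}$$

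The Sobolev space $H^s$ on a ball, sphere or torus is a tame algebra when $s$ exceeds half the dimension. This is the standard product estimate [18, Ch. 2], transferred by extension or by charts.

**Assumption A.1 (First layer).** *The input lies in a compact set $\Omega$, the map $\Phi_1:\Omega\to L^2$ is continuous, and $\mathcal H$ is a tame algebra.*

With $K=\sup_x\|\Phi_1(x)\|$, we have $\|\phi\|_\infty\le K\|\phi\|$ and $\|\mathcal K\chi\|\le K\,\mathbb E|\chi|$. Here are two examples.

- For ReLU features on the unit ball, with $a_1$ uniform on the sphere and $b_1$ independent and uniform on $[-1,1]$, one has $\mathcal H=H^{(d+3)/2}$ with equivalent norms [19].
- For cosine features with independent uniform phase and $\mathbb P(a_1=n)\propto(1+|n|^2)^{-s}$ on $\mathbb Z^d$, where $s>d/2$, Fourier expansion gives $\mathcal H=H^s(\mathbb T^d)$.

**Assumption A.2 (Upper layers).** *For $\ell\ge2$, $\varphi_\ell$ is smooth, each of its derivatives of order at least one is bounded, and $(a_\ell,b_\ell)$ has moments of all orders.*

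**Assumption A.3 (Loss).** *The Bayes risk is finite, $f^\star$ is bounded, and*

$$\partial_v\,\mathbb E[\mathcal L(Y,v)\mid X=x]=\kappa(x,v)\,(v-f^\star(x)).$$

*On each bounded interval of $v$, and uniformly in $x$, the function $\kappa$ is Lipschitz in $v$ and lies between two positive constants.*

The squared loss $\frac12(v-Y)^2$ has $\kappa=1$. The logistic loss qualifies when the conditional log-odds are bounded.

**Assumption A.4 (First bottleneck).** *Either $r_1=1$, or all of the following hold: the components of $f_0$ are equal; $w_2(0)$ is independent of $(a_2,b_2)$; and the law of $(a_2,b_2)$ is invariant under permutations of the entries of $a_2$.*

No symmetry is required of the later bottlenecks.

**Assumption A.5 (Monotone link).** *$g_0'(v)\ne0$ for all $v\in\mathbb R$.*

**Assumption A.6 (Used only in Theorem 4.1).** *$\mathcal R$ is a tame algebra.*

Suppose $\Omega$ is a sphere or torus, the kernel is invariant, $\mathcal H=H^s$, and the input density is bounded above and below. The kernel is then diagonal in harmonics, so $\mathcal R=H^{2s}$ and A.6 holds. This covers the cosine example and, by the trace theorem, the ReLU example restricted to the sphere.

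Call a map *regular* if it is smooth and it and each of its derivatives are bounded on bounded sets. By A.2, each $\Phi_\ell$ with $\ell\ge2$ is regular as a map into $L^2$. Hence $G$ is regular.

**Lemma A.7 (Composition).** *Let $\mathcal A$ be a tame algebra, $U$ an open ball in a Hilbert space, and $\Psi:U\times\mathbb R^m\to\mathbb R$ regular. Then $(\theta,f)\mapsto\Psi(\theta,f(\cdot))$ is regular from $U\times\mathcal A^m$ to $\mathcal A$. Its $\theta$-derivative is regular with values in the Hilbert–Schmidt operators. On $\{\|f\|_\infty<R\}$, the map and each of its derivatives are bounded by a polynomial in $\|f\|_{\mathcal A}$.*

*Proof.* Work in the complexification of $\mathcal A$, and let $v$ be real. The power series gives $\|\exp(iv)\|_{\mathcal A}\le C$ for $\|v\|_{\mathcal A}\le1$. By (6), $\|\exp(2iv)\|_{\mathcal A}\le C\|\exp(iv)\|_{\mathcal A}$ for every real $v$. Repeated doubling gives $\|\exp(iv)\|_{\mathcal A}\le C(1+\|v\|_{\mathcal A})^p$ for some $p$.

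Cut off $\Psi$ outside $[-R,R]^m$ and expand it in a Fourier series on a larger cube. For $\|f\|_\infty<R$,

$$\Psi(\theta,f)=\sum_{n\in\mathbb Z^m}c_n(\theta)\exp(i\omega\langle n,f\rangle).$$

Each $\theta$-derivative of $c_n$ decays faster than any power of $|n|$, uniformly on $U$. The series and its termwise derivatives therefore converge absolutely, with the stated bounds. The first $\theta$-derivative of each term has rank one, so the series for that derivative, and its further derivatives, also converge in Hilbert–Schmidt norm. ∎

By a cutoff, the lemma also applies when $\Psi(\theta,\cdot)$ is defined only on a fixed neighborhood of the range of $f$. In particular $q=g_0^{-1}\circ f^\star\in\mathcal H$.

## B Proof of Well-Posedness and Channel Synchronization

This section proves the first statement of Theorem 3.1 and rewrites the flow in function space.

**Step 1: existence and uniqueness.** By A.1–A.3, $\nabla\mathcal E$ is Lipschitz on bounded sets, so (2) has a unique local solution. Along it $\mathcal E$ is nonincreasing, and

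$$\int_0^t\|\dot W\|^2\le(\max_\ell\xi_\ell)\,\mathcal E(W_0).$$

Thus $\|W(t)-W_0\|=O(\sqrt t)$, and the solution is global.

**Step 2: function-space form.** Rescale time so that $\xi_1=1$. We keep this normalization in Appendices C and D. Let $D$ multiply the $\ell$th block of $\theta$ by $\xi_\ell$, so that $0\le D\le\eta$. With $e=\hat y-f^\star$ and $\kappa=\kappa(x,\hat y(x))$,

$$\dot f_k=-\mathcal K[\kappa eB_k],\qquad \dot\theta=-D\,\mathbb E[\kappa e\,\nabla_\theta G(\theta,f)].\tag{7}$$

The velocity $\dot w_{1,k}$ lies in the closed span of the $\Phi_1(x)$. On this span the map from weights to $\mathcal H$ is an isometry. Hence $w_1$ and $f$ have increments of equal norm.

**Step 3: synchronization.** The network depends on $w_\ell$ only through $\mathbb E[w_\ell\mid a_\ell,b_\ell]$, and $\dot w_\ell$ is a function of $(a_\ell,b_\ell)$. The remaining part of $w_\ell$ is constant in time and has no effect. In the second case of A.4 we may therefore replace $w_2(0)$ by its mean.

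For a permutation matrix $Q$, consider the map

$$(f,\ w_2(a,b))\mapsto(Qf,\ w_2(Q^{-1}a,b)).$$

It is an isometry in each layer, preserves $\hat y$, and fixes the initial state. Uniqueness gives $Qf_t=f_t$. In both cases of A.4, then, $f_t=\nu u_t$, and

$$\dot u=-\mathcal K[\kappa e\,g_\theta'(u)],\qquad \dot\theta=-D\,\mathbb E[\kappa e\,\nabla_\theta g_\theta(u)],\qquad e=g_\theta(u)-f^\star.\tag{8}$$

## C Proof Details for Global Convergence

This section proves the linear estimate, then Theorem 3.1 and Corollary 3.2.

**Lemma C.1 (Spectrum-free length estimate).** *Let $\iota$ be an operator from $\mathcal H$ to a Hilbert space, with $\|\iota\|\le\Lambda$, and put $T=\iota^*\iota$. On $[0,\tau]$, let $A_t$ be a $C^1$ family of self-adjoint operators on $\mathcal H$, and let $S_t$ be a $C^1$ family of Hilbert–Schmidt operators into $\mathcal H$. Suppose*

$$\Lambda^{-1}\le A_t\le\Lambda,\qquad \|S_t\|_{\rm HS}\le\Lambda,\qquad \int_0^\tau\big(\|\dot A_t\|+\|\dot S_t\|_{\rm HS}\big)dt\le\Lambda.$$

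*Let $\dot v=-A_tTv+p_t$, and put $N=\|v_0\|+\int_0^\tau\|p_t\|dt$. Then, with $C$ depending only on $\Lambda$,*

$$\sup_t\|v_t\|^2+\int_0^\tau\|\iota v\|^2dt\le CN^2,\qquad \int_0^\tau\|Tv\|\,dt\le CN\sqrt{\log(2+\tau)},\tag{9}$$

$$\int_0^\tau\|S_t^*Tv_t\|\,dt\le CN.\tag{10}$$

*Proof.* The hypotheses pass to subintervals. By Duhamel's formula and Minkowski's inequality, we may assume $p=0$. Define

$$E_0=\langle v,A^{-1}v\rangle,\quad E_1=\|\iota v\|^2,\quad E_2=\langle Tv,ATv\rangle,\quad E_3=\|\iota ATv\|^2.$$

With $a=\Lambda\|\dot A\|$, differentiation gives

$$\dot E_0\le-2E_1+aE_0,\qquad \dot E_1=-2E_2,\qquad \dot E_2\le-2E_3+aE_2.$$

Thus $F=E_0+tE_1+\frac12t^2E_2$ satisfies $\dot F\le-(E_1+tE_2+t^2E_3)+aF$. By Grönwall's inequality,

$$\sup_tF+\int_0^\tau(E_1+tE_2+t^2E_3)\,dt\le C\|v_0\|^2.\tag{11}$$

This gives the first bound in (9). For the second, use $\|Tv\|\le C\|v_0\|$ for $t\le1$, and Cauchy–Schwarz against $\int tE_2$ for $t\ge1$.

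For (10), let $R_t=(I+tA_tT)^{-1}$. Since $TR_t=R_t^*T$,

$$S^*Tv=(\iota RS)^*\,\iota(v+tATv),\qquad\text{so}\qquad \|S^*Tv\|\le\|\iota RS\|_{\rm HS}\big(\sqrt{E_1}+t\sqrt{E_3}\big).$$

By (11), it remains to bound $\int\|\iota RS\|_{\rm HS}^2$. Put $U=(A^{-1}+tT)^{-1}$ and $Z=A^{-1}S$. Then $0\le U\le\Lambda$, $RS=UZ$, and $\dot U=-U(\partial_tA^{-1}+T)U$. The nonnegative quantity $V=\operatorname{tr}(Z^*UZ)$ has $V(0)\le C$ and

$$\dot V\le-\|\iota RS\|_{\rm HS}^2+C\big(\|\dot A\|+\|\dot S\|_{\rm HS}\big).$$

Integration finishes the proof. ∎

From now on, $\kappa_0(x)=\kappa(x,f^\star(x))$ and $\iota$ is the natural map $\mathcal H\to L^2(\kappa_0\mathbb P_X)$. Thus $Tv=\mathcal K[\kappa_0v]$. For $\beta\in\mathcal H$, let $\mathsf M_\beta$ be multiplication by $\beta$ on $\mathcal H$. The definition of $\mathcal K$ gives $\mathsf M_\beta^*\mathcal K\chi=\mathcal K[\beta\chi]$.

*Proof of Theorem 3.1.* All constants below have the dependence stated in the theorem.

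**Step 1: the moving solution.** Let $I=[-R,R]$ with $R=K(2M+2)+2$. By A.5, there is a ball around $\theta_0$ on which $|g_\theta'|\ge c_0>0$ throughout $I$. After shrinking the ball,

$$\Psi(\theta,y)=(g_\theta|_I)^{-1}(g_0(y))$$

is defined for $|y|\le KM+1$. By implicit differentiation, each of its derivatives is bounded. Put

$$q_\theta=\Psi(\theta,q),\qquad \beta_\theta=g_\theta'(q_\theta),\qquad J_\theta=-\mathsf M_{\beta_\theta}\,\partial_\theta q_\theta.$$

By Lemma A.7, $q_\theta$, $\beta_\theta$ and $1/\beta_\theta$ are regular in $\theta$ with values in $\mathcal H$. Likewise $J_\theta$ is regular with values in the Hilbert–Schmidt operators. Differentiating $g_\theta(q_\theta)=f^\star$ shows that

$$(J_\theta\vartheta)(x)=\langle(\nabla_\theta g_\theta)(q_\theta(x)),\vartheta\rangle.\tag{12}$$

Choose $\rho>0$ smaller than the radius of the ball, with $\rho\sup\|\partial_\theta q_\theta\|\le\frac12$. Put

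$$z=u-q_\theta,\qquad \Gamma(t)=\int_0^t\|\dot\theta\|.$$

Let $\tau$ be the first time at which $\Gamma=\rho$ or $\|z\|=M+1$. Up to time $\tau$ we have $\|u\|\le2M+2$, so $u$ and $q_\theta$ take values in $I$.

**Step 2: the squared residual is integrable.** By the mean value theorem, $e\,g_\theta'(u)\,z\ge c_0^2z^2$ pointwise. Hence (8) gives

$$\tfrac12\tfrac d{dt}\|z\|^2\le-c_1\|z\|_2^2+\|\partial_\theta q_\theta\|\,\|z\|\,\dot\Gamma.\tag{13}$$

Up to time $\tau$, it follows that

$$\|z_t\|\le\delta+\Gamma(t)\sup\|\partial_\theta q_\theta\|\le M+\tfrac12,\qquad \int_0^t\|z\|_2^2\le C(\delta+\Gamma(t))^2.\tag{14}$$

**Step 3: a linear equation with integrable forcing.** Put $v=\beta_\theta z$. Taylor's formula on $I$ and A.3 give, pointwise and uniformly,

$$\kappa e\,g_\theta'(u)=\kappa_0v\,\beta_\theta+O(z^2),\qquad \kappa e\,\nabla_\theta g_\theta(u)=\kappa_0v\,(\nabla_\theta g_\theta)(q_\theta)+O(z^2).$$

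These estimates do not require $z$ to be small. Insert them in (8), and use (12) and $\|\mathcal K\chi\|\le K\mathbb E|\chi|$. This gives

$$\dot u=-\mathsf M_\beta^*Tv+O(\|z\|_2^2),\qquad \dot\theta=-DJ^*Tv+O(\eta\|z\|_2^2),\tag{15}$$

with remainders measured in $\|\cdot\|$. Since $\dot v=\mathsf M_\beta\dot u+J\dot\theta+\dot\beta z$, we obtain

$$\dot v=-A_\theta Tv+p,\qquad A_\theta=\mathsf M_\beta\mathsf M_\beta^*+JDJ^*,\qquad \|p\|\le C\big(\|z\|_2^2+\|z\|\dot\Gamma\big).$$

The operator $A_\theta$ is bounded above, and it is bounded below by $\|\mathsf M_{1/\beta}\|^{-2}$. Both $A_\theta$ and $J_\theta$ depend on time only through $\theta$, so their total variations are at most $C\rho$. Lemma C.1 therefore applies, with $\Lambda$ independent of $\tau$ and $\mathbb P_X$. By (14), on $[0,t]$ we have $N\le C\big(\delta+(\delta+\Gamma(t))^2\big)$.

**Step 4: the upper layers have finite length.** Apply (10) with $S=J$. By (14), (15) and $\delta,\eta\le M$,

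$$\Gamma(t)\le C\eta\big(\delta+(\delta+\Gamma(t))^2\big)\le C_1\eta\delta+C_1\Gamma(t)^2.$$

Choose $c$ in (3) so that $2C_1c<\min\{\rho,1/(2C_1)\}$. While $\Gamma\le1/(2C_1)$, the last inequality gives $\Gamma\le2C_1\eta\delta$. By continuity, this bound holds up to time $\tau$. Together with (14), it excludes both stopping conditions, so $\tau=\infty$.

We now have the length bound in (4), and $|B|\ge|g_\theta'(u)|\ge c_0$. Since $\mathcal E\le C\|z\|_2^2$, (14) gives $\int_0^\infty\mathcal E\le C\delta^2$. As $\mathcal E$ is nonincreasing, $t\mathcal E(t)\le C\delta^2$ and $t\mathcal E(t)\le2\int_{t/2}^t\mathcal E\to0$.

**Step 5: the first layer converges.** Fix $\phi\in\mathcal H$ with $\|\phi\|\le1$. Apply (10) to the operator $S_t:\mathbb R\to\mathcal H$ that sends $1$ to $\beta_{\theta(t)}\phi$. With (15), this gives

$$\int_0^\infty|\langle\dot u,\phi\rangle|\,dt\le C,$$

uniformly in $\phi$. Let $x_1,\dots,x_n$ be the increments of $u$ over disjoint time intervals. Then $\|\sum_j\pm x_j\|\le C$ for every choice of signs. Averaging the square over all signs gives $\sum_j\|x_j\|^2\le C^2$.

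If $u_t$ were not Cauchy, there would be infinitely many disjoint intervals whose increments are bounded below, a contradiction. Hence $W(t)$ converges, and $\mathcal E(\bar W)=0$ by continuity. ∎

*Proof of Corollary 3.2.* Replace the initial weights by their means, as in Appendix B. Then $u_0=0$ and A.4 holds. Up to a rescaling of its argument, $g_0$ is the composition of the odd maps

$$v\mapsto m_\ell\,\mathbb E\tanh(s_\ell v+b_\ell).$$

Their derivatives are $m_\ell\,\mathbb E[s_\ell\psi_\ell(s_\ell v)]$, where $\psi_\ell(y)=\mathbb E\tanh'(y+b_\ell)$ is positive and even. The Gaussian density of $s_\ell$ is larger at $s$ than at $-s$ for every $s>0$. These derivatives therefore never vanish, which proves A.5 and (a).

For (b), write $w_L=m_L\tilde w_L$. The new variables follow (2) with target $f^\star/m_L$ and rates $m_L^2\xi_1,\dots,m_L^2\xi_{L-1},\xi_L$. For $|m_L|\ge1$ the ratio $\eta$ has not increased. The new initial link $\tilde g_0$ does not depend on $m_L$, and it fixes zero. For large $|m_L|$ the new target lies in its range, and Lemma A.7 gives

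$$\delta=\|\tilde g_0^{-1}(f^\star/m_L)\|=O(1/|m_L|).$$

Thus (3) holds for large $|m_L|$. ∎

## D Proof Details for Unequal Channels

This section proves a local criterion that uses no symmetry, and then shows that the flows in Theorem 4.1 satisfy it. Constants may now depend on $\mathbb P_X$.

**Proposition D.1.** *Assume A.1–A.3 and A.6. For every $M\ge1$ there is $\varepsilon_*>0$ with the following property. Suppose $\eta,\|f^\star\|_{\mathcal R}\le M$. Suppose that at some time $\|f\|+\|\theta\|\le M$ and $\inf_x|B(x)|\ge1/M$, and that for some $0<\varepsilon\le\varepsilon_*$,*

$$\|e\|\le\varepsilon,\qquad \|f\|_{\mathcal R}\le\exp(\varepsilon^{-1/4}).\tag{16}$$

*Then the trajectory has finite length, and $e\to0$ in $\mathcal H$.*

*Proof.* Choose $\rho>0$, depending on $M$, such that $|B|\ge1/(2M)$ on the ball of radius $\rho$ around the given state. Put $J=\partial_\theta\hat y$. On this ball, (7) gives

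$$\dot e=-ATe+O(\|e\|_2^2),\qquad A=\sum_k\mathsf M_{B_k}\mathsf M_{B_k}^*+JDJ^*,\qquad \|\dot W\|\le C(\|Te\|+\|e\|_2^2).$$

By Lemma A.7, $A$ is a regular function of the state, and the functions $B_k'=B_k/|B|^2$ are bounded in $\mathcal H$. The identity $\sum_k\mathsf M_{B_k'}^*\mathsf M_{B_k}^*=I$ then gives $\Lambda^{-1}\le A\le\Lambda$ for some $\Lambda>1$.

Suppose (16) holds at a time, relabeled $0$, when the state is within $\rho/2$ of the center. Put $\tau=\exp(\varepsilon^{-1/3})$.

**Step 1: the length is small.** As long as the length since time $0$ is at most $\rho/2$, Lemma C.1 applies. It shows that $H(t)=\int_0^t\|e\|_2^2$ satisfies $H\le C(\varepsilon+H)^2$, so $H\le C\varepsilon^2$ by continuity. By (9), up to time $\tau$ both $\int\|Te\|$ and the length are at most $C\varepsilon^{5/6}<\rho/2$. These bounds therefore hold on all of $[0,\tau]$.

**Step 2: the error contracts.** By Step 1, $\|A_t-A_0\|\le C\varepsilon^{5/6}$. The semigroup $\exp(-tA_0T)$ is uniformly bounded, so Duhamel's formula gives

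$$\|e_\tau\|\le\|\exp(-\tau A_0T)e_0\|+C\varepsilon^{5/3}.\tag{17}$$

On $\mathcal R$, the operator $\mathsf M_{B_k}^*$ has norm at most $\|B_k\|_\infty$, because $\mathsf M_{B_k}^*\mathcal K\chi=\mathcal K[B_k\chi]$. Lemma A.7, applied in $\mathcal R$, bounds $e_0$, $B_k$ and $J$ polynomially in $\|f_0\|_{\mathcal R}$. Hence

$$\|e_0\|_{\mathcal R}+\|A_0\|_{\mathcal R\to\mathcal R}\le\exp(C\varepsilon^{-1/4}).$$

Let $\psi=\Lambda^{-1}\sum_{j<n}(I-A_0/\Lambda)^je_0$, with $n=\lceil\Lambda^2\log(1/\varepsilon)\rceil$. Then $\|e_0-A_0\psi\|\le\varepsilon^2$, and $\psi=\iota^*\chi$ for some $\chi$ with

$$\|\chi\|_2\le\exp\big(C\varepsilon^{-1/4}\log(1/\varepsilon)\big).$$

With $Z=\iota A_0^{1/2}$, the spectral theorem gives

$$\|\exp(-\tau A_0T)A_0\iota^*\|=\|A_0^{1/2}\exp(-\tau Z^*Z)Z^*\|\le C\tau^{-1/2}.\tag{18}$$

Since $\log\tau=\varepsilon^{-1/3}$, the first term on the right of (17) is at most $C\varepsilon^2$. Thus $\|e_\tau\|\le\varepsilon^{3/2}$ when $\varepsilon_*$ is small.

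**Step 3: restart.** By (7), $\|\dot f\|_{\mathcal R}\le C$ on the ball. Hence

$$\|f_\tau\|_{\mathcal R}\le\exp(\varepsilon^{-1/4})+C\tau\le\exp(\varepsilon^{-3/8}).$$

So (16) holds at time $\tau$ with $\varepsilon^{3/2}$ in place of $\varepsilon$. The lengths of the successive stages sum to at most $C\sum_{k\ge0}\varepsilon^{(5/6)(3/2)^k}\le\rho/2$. The argument can therefore be repeated indefinitely, and the stages cover all later times. ∎

*Proof of Theorem 4.1.* For (b), rescale the output layer as in the proof of Corollary 3.2. If the multiplier is $m$, the initial state becomes $W_0$ and the initial residual becomes $-f^\star/m$. Proposition D.1 applies for large $m$.

For (a), consider the reference flow from $W_0$ with $\eta=0$. By Theorem 3.1, it is bounded and its backpropagated factor is bounded below. Here $\beta$ is constant in time and $z=u-q$. Equations (13) and (15) give

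$$\dot z=-\tilde\iota^*\tilde\iota z+O(\|z\|_2^2),\qquad \int_t^\infty\|z\|_2^2\le C\|z_t\|^2,$$

where $\tilde\iota$ is the natural map $\mathcal H\to L^2(\beta^2\kappa_0\mathbb P_X)$. The range of $\tilde\iota^*$ is $\mathcal R$, with an equivalent norm.

Lemma A.7 gives $q\in\mathcal R$, so $\|z_t\|_{\mathcal R}\le C(1+t)$ by (8). Apply Duhamel's formula on $[t,t^4]$, and use (18) with $I$ and $\tilde\iota$ in place of $A_0$ and $\iota$. For $t\ge2$,

$$\|z_{t^4}\|\le\frac Ct+C\int_t^\infty\|z\|_2^2\le\frac Ct+C\|z_t\|^2.\tag{19}$$

The first inequality shows that $\|z_t\|\to0$. Choose a small $\varepsilon_0$ and a time $t_0\ge\varepsilon_0^{-2}$ with $\|z_{t_0}\|\le\varepsilon_0$. Put $t_k=t_0^{4^k}$ and $\varepsilon_k=\varepsilon_0^{(3/2)^k}$. Then $1/t_k\le\varepsilon_k^2$, and (19) gives $\|z_{t_k}\|\le\varepsilon_k$ by induction. Hence $\|e_{t_k}\|\le C_2\varepsilon_k$.

Any flow with $\|f_0'\|_{\mathcal R}\le M$ that stays within distance one of the reference flow on $[0,t_k]$ satisfies $\|f_{t_k}'\|_{\mathcal R}\le M+C_3t_k$. The constant $C_3$ does not depend on $k$. Now $\log t_k$ grows exponentially in $k$, while $1/\varepsilon_k$ grows doubly exponentially. We can therefore fix $k$ such that $\varepsilon=2C_2\varepsilon_k$ is small enough for Proposition D.1 near the reference flow, and

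$$M+C_3t_k\le\exp(\varepsilon^{-1/4}).$$

On the fixed interval $[0,t_k]$, solutions depend continuously on the initial state and on $D$. For small $c$, every flow in (a) thus meets the hypotheses of Proposition D.1 at time $t_k$. ∎

## E Proof Details for Leaky ReLU Networks

This section proves Theorem 4.2, in the original time scale.

**Step 1: reduced equations.** For synchronized weights, $p_\ell=\mathbb E[w_{\ell,k}s_\ell]$ does not depend on $k$. By exchangeability, $\mathbb E[w_{\ell,k}a_{\ell,j}]=p_\ell/r_{\ell-1}$. Layer $\ell$ maps a common channel value $v$ to $p_\ell\sigma_\alpha(v)$. The derivative backpropagated to each channel of layer $\ell$ is $r_\ell^{-1}\prod_{j>\ell}p_j\varsigma_j$, where $\varsigma_j$ is the slope used in layer $j$.

Put $\Pi=\prod_{\ell\ge2}p_\ell$, $\zeta_1=\xi_1/r_1$, and $\zeta_\ell=\xi_\ell\mathbb E[s_\ell^2]/r_\ell$ for $\ell\ge2$. While all $p_\ell$ are positive, $\hat y=\sigma_\gamma(\Pi u)$, and (2) is equivalent to

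$$\dot u=-\zeta_1\Pi\,\mathcal K[e\varsigma],\qquad p_\ell\dot p_\ell=-\zeta_\ell\,\mathbb E[e\hat y],\qquad \varsigma(x)\in\partial\sigma_\gamma(u(x))\subset[\gamma,1].\tag{20}$$

Since $\langle u,\dot u\rangle=-\zeta_1\mathbb E[e\hat y]$ and $u_0=0$,

$$p_\ell^2=p_\ell(0)^2+(\zeta_\ell/\zeta_1)\|u\|^2.\tag{21}$$

The $p_\ell$ therefore stay positive, and $\Pi=\pi(\|u\|^2)$ for a continuous function $\pi\ge\Pi_0$.

For each $x$, we have $\dot u_t(x)=0$ at almost every time at which $u_t(x)=0$. By Fubini's theorem, the chain rule holds for any choice of $\varsigma$. It gives $\dot{\mathcal E}\le-\|\dot u\|^2/\zeta_1$.

**Step 2: existence.** Substituting (21) in (20) gives a differential inclusion for $u$ with nonempty convex values. Its graph is closed, as one sees by taking weak-$*$ limits of the slopes. It maps bounded sets into compact sets, because $\mathcal K:L^2(\mathbb P_X)\to\mathcal H$ is Hilbert–Schmidt. In particular it is upper semicontinuous.

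In a Hilbert space, an upper semicontinuous inclusion with nonempty closed convex values, locally contained in a compact set, has a local absolutely continuous solution [20, Ch. 2, §1]. Defining $p_\ell$ by (21) recovers (20), and we may take $\varsigma_j=\varsigma^{1/(L-1)}$. The energy inequality gives $\|u_t\|=O(\sqrt t)$, so the solution extends to all times.

**Step 3: the risk bound.** Fix $\psi\in\mathcal H$ and put

$$V=\frac12\int_0^{\|u\|^2}\pi(y)\,dy-\langle u,\psi\rangle.$$

Then $V(0)=0$ and $V\ge-\|\psi\|^2/(2\Pi_0)$. The residual $e=\sigma_\gamma(\Pi u)-\sigma_\gamma(q)$ has the sign of $\Pi u-q$, and $|e|\le|\Pi u-q|$. Therefore

$$\dot V=-\zeta_1\Pi\,\mathbb E[e\varsigma(\Pi u-\psi)]\le-\zeta_1\Pi\big(\gamma\|e\|_2^2-\|e\|_2\|q-\psi\|_2\big).$$

Suppose $\mathcal E(t)=\frac12\|e_t\|_2^2$ exceeds $2\gamma^{-2}\|q-\psi\|_2^2$. The same then holds at all earlier times, so $\dot V\le-\gamma\zeta_1\Pi_0\,\mathcal E(t)$ on $[0,t]$. Integration gives

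$$\mathcal E(t)\le\frac{\|\psi\|^2}{2\gamma\zeta_1\Pi_0^2\,t}.$$

This proves the inequality in (5). Its right side tends to zero because $q\in L^2(\mathbb P_X)$ and $\mathcal H$ is dense in that space. ∎
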